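# The Optimal Guaranteed Cost of Uncertain Linear Quantum Systems under Unrestricted Hamiltonian Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best guaranteed cost that a Hamiltonian controller can provide for a linear quantum system. The coupling to the fields is known, and the Hamiltonian is subject to bounded quadratic perturbations with arbitrary time variation. The cost is the long-run average of a quadratic observable, and control effort is not penalized. The controller may be nonlinear and time-varying, and may contain a lossless memory of any finite dimension. We prove that the optimal guaranteed cost is the value of an explicit convex program with a single entropy constraint. This value depends neither on the nominal Hamiltonian nor on the size of the uncertainty, and it is approached by time-invariant controllers. For each number of modes $n\ge2$, we also construct one memoryless Hamiltonian that stabilizes, in time-averaged mean square, every plant with positive total damping against all such perturbations. An example shows that quadratic controller Hamiltonians can miss the optimum by an arbitrarily large factor.

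## I. INTRODUCTION

In coherent control, a quantum plant is regulated by another quantum system, without measurement. For linear plants, the $H^\infty$ and LQG theories work with linear controllers [1]–[3], which may be connected through fields or directly through a Hamiltonian [4]. Robustness to an uncertain Hamiltonian can be certified by quantum versions of the small gain and Popov criteria [5], [6].

Xiang, Petersen and Dong [7] used these criteria to design a controller Hamiltonian with a guaranteed cost. Their conditions are sufficient, their controller is quadratic, and their synthesis takes the Lyapunov matrix to be a multiple of the identity. This leaves two questions. How small can the guaranteed cost be made by any Hamiltonian controller? How much of that cost is caused by the uncertainty?

The closest results concern states that can be held against a fixed dissipator. Sauer, Gneiting and Buchleitner [8] obtained spectral conditions for finite-level systems. Rudnicki and Gneiting [9] treated Gaussian states and quadratic Hamiltonians, and noted that more general Hamiltonians need an extended theory. Neither work includes uncertainty or controller memory.

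In this paper, we answer both questions for a plant with known linear coupling and bounded, time-varying quadratic perturbations, when control effort is free. The controller is an arbitrary Hamiltonian on the plant and a finite-dimensional lossless memory. Solutions are required to have locally bounded fourth moments. Robust stabilization is possible exactly when the total damping $\kappa$ is positive, and the optimal guaranteed cost is then

$$
\inf\Big\{\operatorname{Tr}(RX):\ \int_0^1 s\operatorname{Tr}\big[NJ(X+sJ)^{-1}JN^\dagger\big]\,ds\le\kappa\Big\}.
$$

Here $X$ ranges over second moment matrices, $R$ is the cost matrix, $N$ is the coupling matrix and $J$ is the commutation matrix. The uncertainty does not appear, so in this setting robustness costs no performance. The constraint says that the fields remove at least as much entropy as they supply. We also give a universal memoryless stabilizer for $n\ge2$ modes, and we extend the formula to controllers with their own linear damping.

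Several ingredients have precedents. The lower bound uses an entropy rate inequality related to the Gaussian optimality result of [10] and to the matrix energy–entropy inequality of [11]. A classical entropy rate bound for feedback appears in [12]. The use of a memory to reduce many spectral constraints to one entropy constraint is suggested by catalytic state conversion [13], and our memory acts as a finite heat bath, as in [14]. Perturbations are rejected by an equilibration estimate of the type in [15], [16], in the spirit of stabilization by rotation [17] and of random and chaotic decoupling [18], [19]. What is new here is a time-invariant controller that meets the entropy bound on an infinite horizon, for all regular initial states and all perturbations at once.

Sections II and III describe the systems and the perturbations. Section IV proves the lower bound, and Section V constructs the controllers. Two examples are given in Section VI, and Section VII concludes. The Appendix treats existence of solutions.

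## II. QUANTUM SYSTEMS

We use the $(S,L,H)$ description with $H=H_1+H_2+H_3$, where the three terms are the nominal, perturbation and controller Hamiltonians. The scattering matrix plays no role. The symbol $^*$ denotes the operator adjoint, $^\#$ the entrywise adjoint or conjugate, and $^\dagger$ the transpose of $^\#$.

The plant has $n$ modes on $L^2(\mathbb R^n)$, with vector $a$ of annihilation operators. Put

$$
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad \Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix},
$$

so that $[x_j,x_k^*]=J_{jk}$. A matrix $M$ is *structured* if $\Sigma M^\#\Sigma=M$. The nominal system is

$$
H_1=\tfrac12x^\dagger Mx,\qquad L=Nx,
$$

where $M$ is Hermitian and structured. We assume $N\ne0$ throughout and write $N_l$ for its rows. The dissipative part of the generator and the *total damping* are

$$
\mathcal L(Y)=\tfrac12\sum_l\big(L_l^*[Y,L_l]+[L_l^*,Y]L_l\big),\qquad \kappa=\operatorname{Tr}(NJN^\dagger)=\sum_l[L_l,L_l^*].
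$$

Thus $-\kappa$ is the trace of the drift matrix $F$ of [7].

A *Bogoliubov matrix* is a structured $B$ with $BJB^\dagger=J$. It defines new modes $b$ by $x=B\begin{bmatrix}b\\b^\#\end{bmatrix}$. Let $\ell_j$ and $g_j$ be the squared norms of columns $j$ and $n+j$ of $NB$. These are the loss and gain rates of $b_j$, and $\kappa=\sum_j(\ell_j-g_j)$. By Williamson's theorem [20], every positive definite structured matrix equals $B\operatorname{diag}(w,w)B^\dagger$ for some such $B$ and some positive vector $w$.

**Definition 1.** A *Hamiltonian controller* consists of a memory $\mathbb C^D$, $1\le D<\infty$, which is coupled to no field, and a strongly continuous family of unitaries $U(t)$ on $L^2(\mathbb R^n)\otimes\mathbb C^D$ with $U(0)=I$. It is *time-invariant* if $U(t)=e^{-iH_3t}$ for a self-adjoint $H_3$, and *memoryless* if $D=1$.

The family $U$ represents the propagator of $H_3(t)$. The controllers of [7] have $D=1$ and $H_3=\frac12x^\dagger Kx$.

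## III. PERTURBATIONS OF THE HAMILTONIAN

### A. Time-Varying Quadratic Perturbations

Fix a structured matrix $E$ and $\gamma>0$. Let $\mathcal W_\gamma$ be the set of perturbations

$$
H_2(t)=\tfrac12x^\dagger E^\dagger\Delta(t)Ex,\qquad \|\Delta(t)\|\le2/\gamma,
$$

where $\Delta(\cdot)$ is measurable, Hermitian and structured. The uncertainty set $\mathcal W$ is any nonempty subset of some $\mathcal W_\gamma$. This covers both the small gain set and the Popov set of quadratic perturbations in [7]. The function $\Delta(\cdot)$ may vary arbitrarily fast, and may be chosen with knowledge of the controller and the initial state.

Fix a basis $G_1,\dots,G_{n'}$, where $n'=n(2n+1)$, of the real vector space of Hamiltonians of the form of $H_1$. There is a constant $\delta$ such that every $H_2\in\mathcal W$ satisfies

$$
H_1+H_2(t)=\sum_\mu c_\mu(t)G_\mu,\qquad |c_\mu(t)|\le\delta. \tag{1}
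$$

### B. Closed-Loop Trajectories

Let $\Lambda=1+a^\dagger a$. A density operator $\rho$ of plant and memory is *regular* if $\operatorname{Tr}(\rho\Lambda^2)<\infty$. For such $\rho$, the operator

$$
\mathcal D_t(\rho)=-i[H_1+H_2(t),\rho]+\sum_l\big(L_l\rho L_l^*-\tfrac12L_l^*L_l\rho-\tfrac12\rho L_l^*L_l\big)
$$

is trace class, because quadratic operators are bounded relative to $\Lambda$.

**Definition 2.** A *trajectory* is a trace norm continuous family of density operators $\rho(t)$, $t\ge0$, with $\operatorname{Tr}(\rho(t)\Lambda^2)$ locally bounded, such that

$$
U(t)^*\rho(t)U(t)=\rho(0)+\int_0^tU(\tau)^*\mathcal D_\tau(\rho(\tau))U(\tau)\,d\tau. \tag{2}
$$

Write $\langle Y\rangle_t=\operatorname{Tr}(\rho(t)Y)$. The trajectory is *mean square bounded* if $\limsup_{T\to\infty}\frac1T\int_0^T\langle\Lambda\rangle_tdt<\infty$. A controller is *robustly stabilizing* if, for every $H_2\in\mathcal W$ and every regular initial state, a trajectory exists and all trajectories are mean square bounded.

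Equation (2) is the master equation in the interaction picture of $H_3$.

## IV. PERFORMANCE ANALYSIS

Given a Hermitian matrix $R\ge0$, the cost of a trajectory is

$$
\mathcal J=\limsup_{T\to\infty}\frac1T\int_0^T\langle W\rangle_t\,dt,\qquad W=x^\dagger Rx.
$$

The *guaranteed cost* of a robustly stabilizing controller is the supremum of $\mathcal J$ over all $H_2\in\mathcal W$ and all trajectories.

### A. A Convex Program

The moment matrix $X_{jk}=\langle x_k^*x_j\rangle$ of a state satisfies $\langle W\rangle=\operatorname{Tr}(RX)$ and lies in the closed convex set

$$
\mathcal X=\{X\ge0:\ \Sigma X^\#\Sigma=X+J\}.
$$

For $X\in\mathcal X$, the matrices $X$ and $X+J$ are positive semidefinite and have no common null vector. Hence $X+sJ>0$ for $0<s<1$. Define

$$
\Phi(X)=\int_0^1s\operatorname{Tr}\big[NJ(X+sJ)^{-1}JN^\dagger\big]ds,\qquad
\mathcal J^\star=\inf\{\operatorname{Tr}(RX):X\in\mathcal X,\ \Phi(X)\le\kappa\}. \tag{3}
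$$

**Lemma 1.** The function $\Phi:\mathcal X\to(0,\infty]$ is convex, lower semicontinuous and nonincreasing in the matrix order. For $c>0$, $\Phi(X+cI)$ is finite and decreases strictly to zero as $c\to\infty$. In particular, (3) is feasible if and only if $\kappa>0$.

Every positive definite $X\in\mathcal X$ has the form $X[\nu]=B\operatorname{diag}(\nu,\nu+1)B^\dagger$, with $B$ a Bogoliubov matrix and all $\nu_j>0$, and

$$
\Phi(X[\nu])-\kappa=\sum_j\big[g_j(\nu_j+1)-\ell_j\nu_j\big]\log(1+1/\nu_j). \tag{4}
$$

*Proof:* The first paragraph follows from convexity and monotonicity of the matrix inverse, Fatou's lemma, and $N\neq0$. The form of $X$ follows from Williamson's theorem applied to $X+J/2$. Since $J(B^\dagger)^{-1}=BJ$,

$$
\Phi(X[\nu])=\sum_j\int_0^1\Big(\frac{\ell_js}{\nu_j+s}+\frac{g_js}{\nu_j+1-s}\Big)ds,
$$

and integration gives (4). $\square$

**Remark 1.** The value $\mathcal J^\star$ can be computed from linear matrix inequalities (LMIs). Divide $[0,1]$ into $k$ equal intervals $I_j$, and put $w_j=\int_{I_j}s\,ds$ and $s_j=w_j^{-1}\int_{I_j}s^2ds$. Let $\mathcal J_k$ be the infimum of $\operatorname{Tr}(RX)$ over $X\in\mathcal X$ and Hermitian $Y_j$ with

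$$
\begin{bmatrix}X+s_jJ&JN^\dagger\\NJ&Y_j\end{bmatrix}\ge0,\qquad\sum_jw_j\operatorname{Tr}Y_j\le\kappa.
$$

Then $\mathcal J_k\le\mathcal J^\star\le\mathcal J_k+(\operatorname{Tr}R)/k$. The first inequality follows from Jensen's inequality in $s$. The second holds because $X+I/k+sJ\ge X+s_jJ$ on $I_j$, so that $X+I/k$ is feasible in (3).

### B. A Lower Bound for All Hamiltonian Controllers

**Theorem 1.** Consider any Hamiltonian controller and any $H_2\in\mathcal W$. If a mean square bounded trajectory exists, then $\kappa>0$, and every such trajectory has $\mathcal J\ge\mathcal J^\star$.

The proof rests on an inequality for the entropy $S(\rho)=-\operatorname{Tr}\rho\log\rho$. Thermal states maximize entropy at a given mean photon number, so

$$
0\le S(\rho)\le\log D+n(1+\log\langle\Lambda\rangle). \tag{5}
$$

**Lemma 2.** Every trajectory, with moment matrix $X(t)$, satisfies

$$
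S(\rho(T))-S(\rho(0))\ge\int_0^T\big(\Phi(X(t))-\kappa\big)dt.
$$

*Proof:* For $0<\varepsilon\le1$, let $\phi_\varepsilon(p)=-\int_0^p\log(p'+\varepsilon)dp'$ and $S_\varepsilon(\rho)=\operatorname{Tr}\phi_\varepsilon(\rho)$. By monotone convergence, $S_\varepsilon\to S+1$ as $\varepsilon\to0$.

The chain rule $\frac d{dt}\operatorname{Tr}\phi(\rho)=\operatorname{Tr}(\phi'(\rho)\dot\rho)$ holds along absolutely continuous trace class paths of states, for $\phi\in C^1[0,1]$ with $\phi(0)=0$. Indeed, it holds for polynomials, and $\phi'$ can be approximated uniformly by polynomials. Apply it to (2) and use unitary invariance of $S_\varepsilon$.

Let $e_k$ be an orthonormal eigenbasis of $\rho(t)$, with eigenvalues $p_k$. Every $e_k$ with $p_k>0$ lies in the domain of $\Lambda$. So the matrix elements $Y_{jk}$ of an operator $Y$ linear in $x$ are defined whenever $p_j+p_k>0$, and all sums below run over these pairs. The Hamiltonian part of $\mathcal D_t$ contributes zero, and for almost every $t$,

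$$
\frac d{dt}S_\varepsilon(\rho(t))=\sum_{l,j,k}|(L_l)_{jk}|^2\,p_k\log\frac{p_k+\varepsilon}{p_j+\varepsilon}. \tag{6}
$$

Each summand is at least $-p_j|(L_l)_{jk}|^2$. These lower bounds sum to $-\sum_l\langle L_lL_l^*\rangle_t$, which is locally bounded. We may therefore apply Fatou's lemma, first to the sum and then to the time integral. It remains to show that

$$
\sum_{l,j,k}|(L_l)_{jk}|^2p_k\log(p_k/p_j)\ge\Phi(X)-\kappa. \tag{7}
$$

We use the identity, valid with values in $(-\infty,\infty]$,

$$
p_k\log(p_k/p_j)=p_k-p_j+\int_0^1\frac{s(p_k-p_j)^2}{(1-s)p_k+sp_j}\,ds.
$$

The terms $p_k-p_j$ contribute $\sum_l\langle L_l^*L_l-L_lL_l^*\rangle=-\kappa$. For a row vector $y$ and $Y=yx$,

$$
\sum_{j,k}(p_j-p_k)(L_l)_{jk}\overline{Y_{jk}}=\langle[L_l,Y^*]\rangle=N_lJy^\dagger,
$$

$$
\sum_{j,k}\big((1-s)p_k+sp_j\big)|Y_{jk}|^2=y(X+sJ)y^\dagger.
$$

The Cauchy–Schwarz inequality, with $y=N_lJ(X+sJ)^{-1}$, gives

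$$
\sum_{j,k}\frac{(p_k-p_j)^2|(L_l)_{jk}|^2}{(1-s)p_k+sp_j}\ge N_lJ(X+sJ)^{-1}JN_l^\dagger.
$$

Multiplying by $s$, integrating and summing over $l$ proves (7). $\square$

*Proof of Theorem 1:* Let $\bar X_T=\frac1T\int_0^TX(t)dt$. Lemma 2 and Jensen's inequality give

$$
\Phi(\bar X_T)\le\kappa+S(\rho(T))/T.
$$

By mean square boundedness, there is a sequence $T\to\infty$ along which $\langle\Lambda\rangle_T$ is bounded and $\bar X_T$ converges to some $X\in\mathcal X$. By (5) and lower semicontinuity, $\Phi(X)\le\kappa$. Hence $\kappa>0$ and $\mathcal J\ge\operatorname{Tr}(RX)\ge\mathcal J^\star$. $\square$

## V. COHERENT GUARANTEED COST CONTROLLER DESIGN

### A. Controllers That Approach the Lower Bound

**Theorem 2.** Suppose $\kappa>0$. For every uncertainty set $\mathcal W$ as in Section III and every $\varepsilon>0$, there is a time-invariant, robustly stabilizing Hamiltonian controller with guaranteed cost at most $\mathcal J^\star+\varepsilon$. Consequently, the infimum of the guaranteed cost over all robustly stabilizing Hamiltonian controllers equals $\mathcal J^\star$, independently of $H_1$ and $\mathcal W$.

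The construction has two parts. Lemma 3 provides a memory and a Lyapunov operator that satisfy the required dissipation inequality on average over each eigenspace of a certain operator $Q$. Lemma 4 provides a Hamiltonian that enforces this averaging under every perturbation.

An *excitation operator* is an operator

$$
Q=\sum_jk_jb_j^*b_j+Q_0
$$

with the following properties. The $b_j$ are Bogoliubov modes and the $k_j$ are positive integers. The operator $Q_0$ is self-adjoint and acts on the memory. The spectrum of $Q$ is $\{0,1,2,\dots\}$, and its multiplicities $d_r$ are nondecreasing in $r$.

We call the eigenspaces *shells* and write $\Pi_r$ for their projections. We put $\operatorname{av}_r(Y)=\operatorname{Tr}(\Pi_rY\Pi_r)/d_r$.

**Lemma 3.** Suppose $\kappa>0$ and $\varepsilon>0$. There exist a finite-dimensional memory, an excitation operator $Q$, a Lipschitz function $f\ge0$ and a constant $\zeta>0$ such that $V=f(Q)$ satisfies

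$$
\operatorname{av}_r\big(\mathcal L(V)+W\big)+\zeta(r+1)\le\mathcal J^\star+\varepsilon\qquad\text{for all }r\ge0. \tag{8}
$$

*Proof:* *Step 1: the target.* Add a small multiple of $I$ to a nearly optimal point of (3). By Lemma 1, this gives $X[\nu]$ with $\Phi(X[\nu])<\kappa$ and $\operatorname{Tr}(RX[\nu])<\mathcal J^\star+\varepsilon/2$. After a small change of $\nu$, all the numbers $\log(1+1/\nu_j)$ are rational. Then $\nu=\nu(z_0)$ for some $z_0\in(0,1)$, where

$$
\nu_j(z)=z^{k_j}/(1-z^{k_j})
$$

and the $k_j$ are positive integers. Define

$$
\Gamma(\nu)=\sum_jk_j\big[g_j(\nu_j+1)-\ell_j\nu_j\big].
$$

By (4), $\Phi(X[\nu(z)])-\kappa=\log(1/z)\,\Gamma(\nu(z))$. Since $X[\nu(z)]$ increases with $z$ and $\Phi$ is nonincreasing,

$$
\Gamma(\nu(z))<0\qquad\text{for }z_0\le z<1. \tag{9}
$$

*Step 2: the memory.* Take $n$ registers with values $s_j\in\{0,\dots,k_j-1\}$, together with $m$ qubits with values in $\{0,1\}$. Let $Q_0$ be the sum of all these values. Each variable $y_j=k_jb_j^*b_j+s_j$ takes every nonnegative integer value exactly once. Therefore

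$$
\sum_rd_rz^r=(1+z)^m(1-z)^{-n}.
$$

The $d_r$ are positive and nondecreasing. They are also log-concave, since convolution preserves log-concavity of nonnegative sequences without internal zeros [21]. So $d_{r-1}/d_r$ is nondecreasing in $r$, where $d_r=0$ for $r<0$.

Under the uniform distribution on the number states in shell $r$, the event $y_j\ge p$ has probability $\pi_r(p)=d_{r-p}/d_r$. This is nondecreasing in $r$ and is at most $\pi_r(1)^p$. Hence

$$
\bar\nu_j(r):=\operatorname{av}_r(b_j^*b_j)=\sum_{p\ge1}\pi_r(pk_j),\qquad \theta(r):=\operatorname{av}_r(y_j)=\sum_{p\ge1}\pi_r(p)
$$

are nondecreasing in $r$. They satisfy $0\le\theta-k_j\bar\nu_j\le k_j$ and $r\le n\theta+m$. Thus, for a constant $C_1$ independent of $m$ and $r$,

$$
\Gamma(\bar\nu(r))\le-\kappa\theta(r)+C_1,\qquad \operatorname{av}_r(W)=\operatorname{Tr}\big(RX[\bar\nu(r)]\big)\le C_1(\theta(r)+1). \tag{10}
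$$

*Step 3: a large memory.* Let $m\to\infty$ with $r/m\to u\in(0,1/2)$, and put $z=u/(1-u)$. The ratio $\binom m{r-p}/\binom mr$ tends to $z^p$ and is at most $(r/(m-r+1))^p$. Since $d_r=\sum_{p\ge0}\binom{p+n-1}{n-1}\binom m{r-p}$, dominated convergence gives

$$
d_{r-p}\Big/\binom mr\to z^p(1-z)^{-n}.
$$

So $\pi_r(p)\to z^p$. By dominated convergence again, $\bar\nu(r)\to\nu(z)$ and $\theta(r)\to z/(1-z)$. These limits hold along every such sequence, and hence uniformly for $r/m$ in compact subsets of $(0,1/2)$.

Choose $z_0<z_1<z_2<1$ with

$$
\operatorname{Tr}(RX[\nu(z_1)])<\mathcal J^\star+\varepsilon/2,\qquad z_2/(1-z_2)>1+2C_1/\kappa,
$$

and put $u_p=z_p/(1+z_p)$ for $p=0,1,2$. There is $c>0$ such that, for all large $m$,

$$
\operatorname{av}_r(W)\le\mathcal J^\star+\varepsilon/2\quad\text{for }r\le u_1m, \tag{11}
$$

$$
\Gamma(\bar\nu(r))\le-c(\theta(r)+1)\quad\text{for }r\ge u_0m. \tag{12}
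$$

Here (11) follows from monotonicity in $r$. For $r\le u_2m$, (12) follows from (9) and uniform convergence. For $r>u_2m$, it follows from (10), because then $\theta(r)\ge1+2C_1/\kappa$. Also, $\theta(r)$ is bounded on $r\le u_2m$, uniformly in large $m$.

*Step 4: the Lyapunov operator.* Fix a convex $\psi\in C^2(\mathbb R)$ that vanishes on $(-\infty,u_0]$ and has slope one on $[u_1,\infty)$. Put $f(r)=Am\,\psi(r/m)$ with $A=(C_1+1)/c$. Taking the trace in the number basis gives

$$
\begin{aligned}
\operatorname{av}_r(\mathcal L(V))&=\sum_j\Big(\ell_j\bar\nu_j\big[f(r-k_j)-f(r)\big]+g_j(\bar\nu_j+1)\big[f(r+k_j)-f(r)\big]\Big)\\
&=f'(r)\,\Gamma(\bar\nu(r))+O(1/m).
\end{aligned}
$$

The remainder is uniform in $r$. Indeed, it vanishes for $r>u_1m+\max_jk_j$, and otherwise $\bar\nu(r)$ is bounded and $f''=O(1/m)$. Fix $m$ so large that the remainder is at most $\varepsilon/4$.

For $r\le u_1m$, we have $f'\Gamma\le0$ by (12), and (11) applies. For $r>u_1m$, (10) and (12) give $f'\Gamma+\operatorname{av}_r(W)\le-(\theta+1)$. Since $r\le n\theta+m$ and $\mathcal J^\star\ge0$, (8) holds in both cases with $\zeta=\min\{1,\varepsilon/4\}/(n+m+1)$. $\square$

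Given an excitation operator, let $h=2\max_jk_j$. A symmetric operator $Z$, defined on finite sums of shells, is *banded with constant* $C_Z$ if

$$
\Pi_rZ\Pi_{r'}=0\ \text{ for }|r-r'|>h,\qquad\|\Pi_rZ\Pi_{r'}\|\le C_Z(r+1).
$$

An operator linear in $x$ changes $Q$ by at most $h/2$ and has blocks of norm $O(\sqrt{r+1})$. Symmetric quadratic operators are therefore banded.

Along a trajectory, put $P_r(t)=\langle\Pi_r\rangle_t$. For banded $Z$, the block expansion of $\langle Z\rangle_t$ converges absolutely, because $\|\Pi_{r'}\rho\Pi_r\|_1\le\sqrt{P_rP_{r'}}$. We also write

$$
\Theta(t)=\sum_r(r+1)\,d_r^{-1/4}P_r(t).
$$

**Lemma 4.** Let $Q$ be an excitation operator. Let $\mathcal Z$ be a finite family of banded operators with constant $C_Z$, such that $\operatorname{av}_r(Z)=0$ for all $r$ and all $Z\in\mathcal Z$. There is a constant $C_2$, depending only on $C_Z$, $h$ and $|\mathcal Z|$, with the following property.

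For every $\eta>0$ there is a self-adjoint $H_3$, commuting with $Q$ and bounded by a polynomial in $Q$, such that

$$
\int_0^T|\langle Z\rangle_t|\,dt\le C_2\int_0^T\Theta(t)\,dt+v\eta T,\qquad v=\delta+\operatorname{Tr}(NN^\dagger). \tag{13}
$$

This holds for every $Z\in\mathcal Z$, every integer $T\ge1$, every $N$ and $\delta$, and every trajectory whose plant Hamiltonian satisfies (1).

*Proof:* *Step 1: eigenvectors.* We construct an orthonormal basis $e_\alpha$, shell by shell, such that

$$
|\langle e_\alpha,Ze_\beta\rangle|\le\sigma_r:=C_3(r+1)d_r^{-1/4}\qquad(Z\in\mathcal Z) \tag{14}
$$

whenever $e_\alpha$ is in shell $r$ and $e_\beta$ is in a shell $r'\le r$.

We use Lévy's lemma [22]. It states that a real 1-Lipschitz function of a uniformly distributed unit vector in $\mathbb C^d$ deviates from its mean by more than $s$ with probability at most $c_1e^{-c_2ds^2}$, where $c_1,c_2>0$ are universal.

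Suppose the earlier shells have been treated, and take a Haar random basis of shell $r$. Apply Lévy's lemma to the following functions.

- The function $u\mapsto\langle u,Zu\rangle$, at the uniformly distributed vectors $e_\alpha$ and $(e_\alpha+i^pe_\beta)/\sqrt2$, where $\alpha\ne\beta$ are in shell $r$ and $p=0,1,2,3$.
- The real and imaginary parts of $u\mapsto\langle u,Ze_\beta\rangle$, at $u=e_\alpha$, for each $e_\beta$ in the preceding $h$ shells.

All these functions have mean zero and Lipschitz constant at most $2C_Z(r+1)$. There are $O(d_r^2)$ events, because the multiplicities are nondecreasing. By polarization and a union bound, (14) fails with probability at most $Cd_r^2\exp(-cC_3^2\sqrt{d_r})$. Here $C,c>0$ depend only on $C_Z$, $h$ and $|\mathcal Z|$. For large $C_3$, this is less than one for every $d_r\ge1$. So the basis exists. Number it $\alpha=1,2,\dots$ in order of increasing shell.

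*Step 2: eigenvalues.* Let $\mathcal S_r$ be the set of ordered pairs $(\alpha,\beta)$, $\alpha\ne\beta$, whose larger shell is $r$ and whose smaller shell is at least $r-h$. Put $m_r=(h+1)d_r$, so that $|\mathcal S_r|\le m_r^2$. For $e_\alpha,e_\beta$ in shells up to $r$ and any regular state,

$$
|\langle e_\beta,\mathcal D_t(\rho)e_\alpha\rangle|\le C_4v(r+1), \tag{15}
$$

where $C_4$ does not depend on $N$, $\delta$ or $H_3$. Let $1/\tau_r$ be the least positive integer such that

$$
3C_4\sigma_rm_r^2(r+1)\tau_r\le\frac{\eta}{2(r+1)^2}, \tag{16}
$$

and put $\omega_r=m_r^2/\tau_r$. For $\alpha$ in shell $r$, let $\Omega_\alpha=\max_{r'\le r+h}\omega_{r'}$.

Choose $\lambda_1,\lambda_2,\dots\ge0$ successively so that

$$
\Big|\sum_{\beta\le\alpha}j_\beta\lambda_\beta\Big|\ge\Omega_\alpha
$$

for all integer vectors $(j_\beta)$ with $j_\alpha\ne0$ and $\sum_\beta|j_\beta|\le4$. There are at most $(2\alpha+1)^4$ conditions on $\lambda_\alpha$, and each excludes an interval of length at most $2\Omega_\alpha$. So we can take $\lambda_\alpha\le3\Omega_\alpha(2\alpha+1)^4$. This is polynomially bounded in the shell number, because $d_r$ is.

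Define $H_3e_\alpha=\lambda_\alpha e_\alpha$. The frequencies $\lambda_\alpha-\lambda_\beta$, for $(\alpha,\beta)\in\mathcal S_r$, are pairwise separated by at least $\omega_r$. Indeed, the difference of two of them is a nonzero integer combination of the above kind, whose highest index lies in a shell at least $r-h$.

*Step 3: averaging.* Let $\tilde\rho=U^*\rho U$ and $\bar P_r=P_{r-h}+\dots+P_r$, omitting negative indices. In the basis $e_\alpha$,

$$
\langle Z\rangle_t=\sum_\alpha Z_{\alpha\alpha}\tilde\rho_{\alpha\alpha}(t)+\sum_r\chi_r(t),\qquad \chi_r(t)=\sum_{(\alpha,\beta)\in\mathcal S_r}Z_{\alpha\beta}\,\tilde\rho_{\beta\alpha}(t)\,e^{i(\lambda_\alpha-\lambda_\beta)t}.
$$

By (14), the diagonal sum has modulus at most $\sum_r\sigma_rP_r$.

Consider an interval $[t_0,t_0+\tau_r]$. In $\chi_r$, replace $\tilde\rho(t)$ by $\tilde\rho(t_0)$. The result is a trigonometric sum with coefficients $\xi_{\alpha\beta}=Z_{\alpha\beta}\tilde\rho_{\beta\alpha}(t_0)$. Its mean square over the interval is at most

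$$
\sum|\xi_{\alpha\beta}|^2+\frac{2}{\omega_r\tau_r}\Big(\sum|\xi_{\alpha\beta}|\Big)^2\le3\sum|\xi_{\alpha\beta}|^2\le3\sigma_r^2\bar P_r(t_0)^2.
$$

The last step uses (14) and $|\tilde\rho_{\beta\alpha}|^2\le\tilde\rho_{\alpha\alpha}\tilde\rho_{\beta\beta}$. So its mean modulus is at most $2\sigma_r\bar P_r(t_0)$.

By (2) and (15), each relevant entry of $\tilde\rho$ changes by at most $C_4v(r+1)\tau_r$ on the interval. We use this to undo the replacement and to replace $\bar P_r(t_0)$ by $\bar P_r(t)$. The total error is at most $v$ times the left side of (16). Since $[0,T]$ is a union of such intervals,

$$
\int_0^T|\chi_r|\,dt\le2\sigma_r\int_0^T\bar P_r\,dt+\frac{v\eta T}{2(r+1)^2}.
$$

Finally, $\sigma_r\le(h+1)\sigma_{r'}$ for $r'\le r\le r'+h$. Summing over $r$ gives (13) with $C_2=3(h+1)^2C_3$. $\square$

*Proof of Theorem 2:* Apply Lemma 3 with $\varepsilon/2$ in place of $\varepsilon$. Define

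$$
Z_0=\mathcal L(V)+W-\sum_r\operatorname{av}_r(\mathcal L(V)+W)\,\Pi_r,\qquad Z_\mu=-i[V,G_\mu]\quad(1\le\mu\le n').
$$

Taking a commutator with $V$ multiplies the $(r,r')$ block of an operator by $f(r)-f(r')$. Since $f$ is Lipschitz, all these operators are banded. Their shell averages vanish.

Enlarge the memory by a tensor factor $\mathbb C^q$ on which $Q$ acts trivially. This leaves (8), $C_Z$, $h$ and $C_2$ unchanged, and makes $d_r\ge q$. Hence $\Theta(t)\le q^{-1/4}\langle Q+1\rangle_t$. Choose $q$ and $\eta$ with

$$
(1+n'\delta)C_2q^{-1/4}\le\zeta/2,\qquad(1+n'\delta)v\eta\le\varepsilon/2,
$$

and take $H_3$ from Lemma 4. By Lemma 5 in the Appendix, trajectories exist from every regular state, and they satisfy

$$
\langle V\rangle_T-\langle V\rangle_0=\int_0^T\Big\langle\mathcal L(V)+\sum_{\mu\ge1}c_\mu(t)Z_\mu\Big\rangle_tdt.
$$

Combine this with (1), (8), (13) and $V\ge0$. For integer $T$,

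$$
\int_0^T\langle W+\zeta(Q+1)\rangle_tdt\le\langle V\rangle_0+\Big(\mathcal J^\star+\frac\varepsilon2\Big)T+(1+n'\delta)\Big(C_2\int_0^T\Theta\,dt+v\eta T\Big).
$$

By the choice of $q$ and $\eta$,

$$
\int_0^T\Big\langle W+\frac\zeta2(Q+1)\Big\rangle_tdt\le\langle V\rangle_0+(\mathcal J^\star+\varepsilon)T.
$$

The integrand is nonnegative, so the resulting bound on the long-run average also holds along real $T$. Since $\Lambda\le C(Q+1)$, the trajectory is mean square bounded, and $\mathcal J\le\mathcal J^\star+\varepsilon$. The last assertion of the theorem follows from Theorem 1. $\square$

**Remark 2.** Under a time-invariant quadratic Hamiltonian, infinitely many transitions share the same frequency, and one resonant perturbation drives them all. In Lemma 4, transitions between nearby shells have separated frequencies and small matrix elements. A bounded $\Delta(\cdot)$ then has too little power to drive enough of them. The price is paid in memory size and gain, which grow with $\delta$ and $1/\varepsilon$ in our construction. If a nonnegative control penalty is added to the cost, as in [7], then $\mathcal J^\star$ remains a lower bound, but we do not claim that it is still approached.

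### B. A Universal Memoryless Controller

With at least two modes, stabilization requires neither memory nor knowledge of the plant.

**Theorem 3.** For each $n\ge2$ there is a self-adjoint $H_3$ on $L^2(\mathbb R^n)$, commuting with $a^\dagger a$, which is robustly stabilizing for every $n$-mode plant with $\kappa>0$ and every uncertainty set $\mathcal W_\gamma$, $\gamma>0$.

*Proof:* Take $Q=a^\dagger a$. Then $d_r=\binom{r+n-1}{n-1}\to\infty$. Apply Lemma 4 with $\eta=1$ to the family

$$
Z_\mu=G_\mu-\sum_r\operatorname{av}_r(G_\mu)\Pi_r.
$$

The resulting $H_3$ depends only on $n$.

Now fix a plant and a perturbation. The operator $\mathcal L(Q)-i[Q,H_1+H_2(t)]$ is a constant plus a combination of the $G_\mu$ with bounded real coefficients. Its average over shell $r$ is $-\kappa r/n+\sum_jg_j$. Lemma 5 and (13) therefore give a constant $C$, depending on the plant and on $\delta$, such that for integer $T$,

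$$
\frac\kappa n\int_0^T\langle Q\rangle_tdt\le\langle Q\rangle_0+CT+C\int_0^T\Theta(t)\,dt.
$$

Because $d_r\to\infty$, there is $C'$ with $C(r+1)d_r^{-1/4}\le\kappa r/(2n)+C'$ for all $r$. Half of the left side thus absorbs the last integral, up to $C'T$. Mean square boundedness follows. $\square$

By Theorem 1, the condition $\kappa>0$ cannot be weakened.

### C. Controllers with Their Own Damping

A directly coupled controller [4] may contain finitely many oscillators $x_c$, coupled to their own fields through $L_c=N_cx_c$. We allow any Hamiltonian controller on the joint system, and require these oscillators to be mean square bounded too. Put $\kappa_c=\operatorname{Tr}(N_cJN_c^\dagger)$.

**Corollary 1.** For fixed $N_c$, robust stabilization is possible if and only if $\kappa+\kappa_c>0$. In that case the optimal guaranteed cost is

$$
\inf\{\operatorname{Tr}(RX):X\in\mathcal X,\ \Phi(X)\le\kappa+\kappa_c\}.
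$$

*Proof:* Apply Theorems 1 and 2 to the joint system, whose total damping is $\kappa+\kappa_c$. A principal block of the inverse of a positive definite matrix dominates the inverse of that block. So the joint value of $\Phi$ is at least $\Phi(X)$, where $X$ is the plant block.

Conversely, suppose $\Phi(X)\le\kappa+\kappa_c$. Let $c>0$, and let $X_c$ be any moment matrix for $x_c$. By Lemma 1, $(X+cI)\oplus(X_c+c'I)$ is feasible for the joint program when $c'$ is large. Now let $c\to0$. $\square$

Thus the damping of such a controller matters only through the number $\kappa_c$. In particular, undamped oscillators do no better than a finite-dimensional memory.

## VI. ILLUSTRATIVE EXAMPLES

### A. Degenerate Parametric Amplifier

Consider the amplifier of [7], with $L=\sqrt\kappa\,a$, $E=I$ and $\gamma=1$, and take $R=I$. The small gain design in [7] stabilizes it only for $\kappa>4$.

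If $\Delta$ may vary in time, no memoryless quadratic controller with locally bounded $K(t)$ works for $\kappa<4$. To see this, let $\alpha=\langle a\rangle$, and take $\Delta$ off-diagonal with upper entry $2i\alpha/\bar\alpha$. This adds $2\alpha$ to $\dot\alpha$. The resulting real-linear flow multiplies areas by $e^{(4-\kappa)t}$. Hence at least one of the solutions starting at $1$ and $i$ has an unbounded time average of $|\alpha|^2$. That solution defines a destabilizing element of $\mathcal W_1$.

In contrast, the vacuum moment matrix $X=\operatorname{diag}(0,1)$ has $\Phi(X)=\kappa$, and every $X\in\mathcal X$ has $\operatorname{Tr}X\ge1$. So $\mathcal J^\star=1$. By Theorem 2, the guaranteed cost can be brought arbitrarily close to the vacuum value for every $\kappa>0$ and every $\gamma>0$.

### B. Cooling without a Colder Bath

Let two modes be damped at unit rate by baths with the same occupation $\bar n>0$. The coupling operators are $\sqrt{\bar n+1}\,a_j$ and $\sqrt{\bar n}\,a_j^*$ for $j=1,2$. Take $W=a_1^*a_1$.

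Under any quadratic Hamiltonian with locally bounded matrix $K(t)$, put $A=-\frac12I-iJK(t)$ and $Y=X-\bar nJ$. Since $AJ+JA^\dagger=-J$, the moment equation becomes

$$
\dot Y=AY+YA^\dagger+\operatorname{diag}\big(0,(2\bar n+1)I\big).
$$

The thermal initial state has $Y\ge0$, and this inequality is preserved. So every such controller has guaranteed cost at least $\bar n$. Related obstructions to linear cooling appear in [23], [24].

To find $\mathcal J^\star$, apply Corollary 1 to the first mode, with $\kappa=\kappa_c=1$. Here $\Phi$ is convex and invariant under $X\mapsto JXJ$, so we may take $X$ diagonal. By (4), $\mathcal J^\star$ is the unique solution $\nu\in(0,\bar n)$ of

$$
(\bar n-\nu)\log(1+1/\nu)=1.
$$

In particular, $\mathcal J^\star<1/(e^{1/\bar n}-1)$. For $\bar n=0.1$, this gives $\mathcal J^\star\approx4.5\times10^{-5}$. The ratio between the best quadratic cost and $\mathcal J^\star$ tends to infinity as $\bar n\to0$.

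## VII. CONCLUSION

For a linear quantum plant with known coupling and bounded quadratic Hamiltonian uncertainty, we have found the optimal guaranteed cost over Hamiltonian controllers with finite lossless memory and unrestricted gain. It is set by the entropy balance with the fields, it can be computed from LMIs, and it is unaffected by the size or speed of the perturbation. Our controllers establish this limit and are not proposed as practical designs. The optimal cost with bounded gain, with a fixed memory size, or with non-quadratic perturbations is not determined here.

## APPENDIX

**Lemma 5.** Let $H_3$ be self-adjoint and commute with an excitation operator $Q$, and suppose (1) holds. Then a trajectory exists from every regular initial state. If $f\ge0$ is Lipschitz and $V=f(Q)$, every trajectory satisfies

$$
\langle V\rangle_T-\langle V\rangle_0=\int_0^T\big\langle\mathcal L(V)-i[V,H_1+H_2(t)]\big\rangle_tdt.
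$$

*Proof:* A symmetric operator of finite bandwidth, with blocks of norm $O((r+1)^p)$, is bounded by a multiple of $(Q+1)^p$, both as a form and in relative norm. In particular, $\Lambda$ is bounded by a multiple of $Q+1$ in both senses. Exchanging the roles of $a$ and $b$ gives the converse. So regularity is equivalent to $\operatorname{Tr}(\rho(Q+1)^2)<\infty$.

Compress the Hamiltonians, the $L_l$ and the initial state to the shells $r\le k$, and normalize the state. The resulting finite-dimensional master equation has a solution $\rho_k(t)$.

Apply its generator to $(Q+1)^2$. The term containing $H_3$ vanishes. The commutator form of $\mathcal L$ shows that the remaining terms have bandwidth at most $h$ and blocks of norm $O((r+1)^2)$, uniformly in $k$ and $t$. Gronwall's inequality then bounds $\operatorname{Tr}(\rho_k(t)(Q+1)^2)$ on compact time intervals, uniformly in $k$.

On each such interval, the paths $U^*\rho_kU$ are therefore uniformly Lipschitz in trace norm. They take values in a set $\{\rho:\operatorname{Tr}(\rho(Q+1)^2)\le C\}$ of states, which is trace norm compact. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly, and the limit inherits the moment bound.

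In a shell basis, each entry of the integral equation involves only finitely many entries of $\rho_k$. Its coefficients are independent of $k$ once $k$ is large. Hence the limit satisfies (2).

For the last assertion, test (2) against the bounded operator $V_k=\min\{f,k\}(Q)$, which commutes with $U$. The operators $\mathcal L(V_k)-i[V_k,H_1+H_2(t)]$ are banded with a constant independent of $k$ and $t$, and they converge block by block. Dominated convergence gives the identity. $\square$

## REFERENCES

[1] M. R. James, H. I. Nurdin and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] H. I. Nurdin, M. R. James and I. R. Petersen, "Coherent quantum LQG control," *Automatica*, vol. 45, 2009.

[3] G. Zhang and I. R. Petersen, "Coherent feedback $H^\infty$ control of quantum linear systems," arXiv:2604.06574, 2026.

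[4] G. Zhang and M. R. James, "Direct and indirect couplings in coherent feedback control of linear quantum systems," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[5] I. R. Petersen, V. Ugrinovskii and M. R. James, "Robust stability of uncertain linear quantum systems," *Phil. Trans. R. Soc. A*, vol. 370, 2012.

[6] M. R. James, I. R. Petersen and V. Ugrinovskii, "A Popov stability condition for uncertain linear quantum systems," *Proc. American Control Conference*, 2013.

[7] C. Xiang, I. R. Petersen and D. Dong, "Performance analysis and coherent guaranteed cost control for uncertain quantum systems using small gain and Popov methods," arXiv:1508.06377, 2015.

[8] S. Sauer, C. Gneiting and A. Buchleitner, "Optimal coherent control to counteract dissipation," *Phys. Rev. Lett.*, vol. 111, 030405, 2013.

[9] Ł. Rudnicki and C. Gneiting, "Stabilizable Gaussian states," arXiv:1804.01315, 2018.

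[10] S. Huber, R. König and A. Vershynina, "Geometric inequalities from phase space translations," arXiv:1606.08603, 2016.

[11] H. Fawzi, O. Fawzi and S. O. Scalet, "Certified algorithms for equilibrium states of local quantum Hamiltonians," arXiv:2311.18706, 2023.

[12] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639, 2026.

[13] H. Wilming, "Entropy and reversible catalysis," *Phys. Rev. Lett.*, vol. 127, 260402, 2021.

[14] S. Popescu, A. J. Short and A. Winter, "Entanglement and the foundations of statistical mechanics," *Nature Physics*, vol. 2, 2006.

[15] P. Reimann, "Foundation of statistical mechanics under experimentally realistic conditions," *Phys. Rev. Lett.*, vol. 101, 190403, 2008.

[16] A. J. Short and T. C. Farrelly, "Quantum equilibration in finite time," *New J. Phys.*, vol. 14, 013063, 2012.

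[17] H. Crauel, T. Damm and A. Ilchmann, "Stabilization of linear systems by rotation," *J. Differential Equations*, vol. 234, 2007.

[18] L. Viola and E. Knill, "Random decoupling schemes for quantum dynamical control and error suppression," *Phys. Rev. Lett.*, vol. 94, 060502, 2005.

[19] J. Zhang, Y.-X. Liu, W.-M. Zhang, L.-A. Wu, R.-B. Wu and T.-J. Tarn, "Chaos can act as a decoherence suppressor," arXiv:1101.3194, 2011.

[20] J. Williamson, "On the algebraic problem concerning the normal forms of linear dynamical systems," *Amer. J. Math.*, vol. 58, 1936.

[21] S. G. Hoggar, "Chromatic polynomials and logarithmic concavity," *J. Combin. Theory Ser. B*, vol. 16, 1974.

[22] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[23] E. A. Martinez and J. P. Paz, "Dynamics and thermodynamics of linear quantum open systems," *Phys. Rev. Lett.*, vol. 110, 130406, 2013.

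[24] W.-H. Png, X. Hu and V. Scarani, "Sub-bath cooling in bosonic systems: Gaussian constraints and non-Gaussian enhancements," arXiv:2512.10703, 2025.
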